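# Global Convergence of BP-MPC: Input Saturation Does Not Trap Closed-Loop Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backpropagation through the closed loop is an effective way to tune model predictive control (MPC). Its guarantees, however, stop at critical points, and active constraints create flat regions on which the gradient vanishes. We prove that, for linear systems with hard polytopic input constraints, these regions do not trap the method once the initial state is suitably randomized. When the cost-to-go of the MPC is tuned at each time-step over a convex family, every critical point is optimal among all causal controllers, up to a constant times the approximation error of the family. Projected stochastic backpropagation reaches this level from any initialization, at the rate $K^{-1/2}$ of convex optimization. For stable plants with Gaussian noise, we obtain a bound that is uniform in the length of the task. Finally, for the classical infinite-horizon scheme with one terminal cost and any prediction horizon, we show that every critical terminal cost yields the optimal constrained regulator.

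## I. Introduction

The closed-loop performance of an MPC depends on cost terms that are difficult to choose by hand. Differentiable optimization [2], [3] allows them to be chosen by gradient descent. This approach has been developed for convex optimization policies in [4] and for economic MPC in [5]. Zuliani, Balta, and Lygeros [1] gave it a convergence theory: their algorithm, *BP-MPC*, backpropagates through the closed loop and approaches critical points despite nonsmoothness. Later work covers noise and model uncertainty [6] and gives rates of convergence to stationarity [7].

None of these results says that the tuned controller is good. In the experiments of [1] it is nearly optimal, and the authors list convergence to a local or global minimizer as future work.

Global guarantees are known for other policy classes. They cover the unconstrained linear quadratic regulator [8], its small nonlinear perturbations [9], and a scalar regulator with homogeneous constraints [10]. The closest results are those of Bhandari and Russo [11] and Chen, Hu, and Zhao [12]. They show by backward induction that a finite-horizon problem has no suboptimal critical points, provided that each single-period problem has none. They verify this hypothesis in several models, including inventory control.

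For constrained MPC, that hypothesis is the main difficulty. The derivative of the policy is zero in every direction normal to an active constraint, so backpropagation cannot tell whether the constraint ought to be active. This *zero-gradient problem* is well documented [13]–[15], and the remedies in [15], [16] change the optimization layer or its derivative.

In this paper, we show that no such change is needed. Suppose the MPC saturates at a state where it should not. Convexity of its cost-to-go then forces a comparable error at other states, in directions that are not saturated there. If the training distribution covers those states, the gradient detects the error. Our contributions are the following.

1. We prove a *visibility inequality* for every input polytope. It bounds the loss of an MPC policy by the part of its error that backpropagation can see (Theorem 1).
2. We bound the suboptimality of every critical point, relative to the best causal controller, by the approximation error of the parameterization. The constant does not depend on the number of parameters (Theorem 2). Projected stochastic backpropagation attains this bound from any initialization (Theorem 3).
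3. For stable plants with Gaussian noise, we prove a gradient dominance inequality whose constant does not depend on the length of the task (Theorem 4).
4. For the infinite-horizon input-constrained regulator and every prediction horizon, we show that the closed-loop cost has no suboptimal critical point in the space of stabilizing terminal costs (Theorem 5).

To our knowledge, these are the first global optimality guarantees for gradient-based closed-loop tuning of MPC with hard input constraints. The results concern linear dynamics, and state constraints enter through smooth penalties. We show by example that they fail for exact penalties and for training from a single initial state.

Section II states the problem. Section III contains two facts about projections, which Section IV applies to the MPC policy. Section V proves global convergence. Section VI treats long tasks and terminal costs, and Section VII gives the counterexamples.

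*Notation.* We write $|\cdot|$ for the Euclidean norm and set $[y]:=1+|y|$. A function is *regular* if it has a Lipschitz gradient and is $C^2$ outside a closed set of measure zero. For fixed $0<\mu<L$, $\mathcal V$ is the set of $\mu$-strongly convex $V:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient and $|\nabla V(0)|\le L$. Positive constants $c,C$ may change from line to line. They may depend on $\mu$, $L$, and the data of Section II-A, but never on the dictionary, parameter set, or parameter of Section II-B.

## II. Problem formulation

### A. System dynamics and constraints

Consider
$$x_{t+1}=y_t+w_t,\qquad y_t:=Ax_t+Bu_t,\qquad u_t\in\mathcal U,\tag{1}$$
where $x_t\in\mathbb R^n$, $\mathcal U\subset\mathbb R^m$ is a nonempty compact polytope, and $x_0,w_0,w_1,\dots$ are independent. The objective is
$$\mathbb E\sum_{t=0}^{T-1}\Big(\tfrac12|u_t|^2+\ell(x_{t+1})\Big).\tag{2}$$
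Any positive definite input weight reduces to this case by a change of input coordinates.

**Assumption 1.** $A$ is invertible, $B$ has full column rank, and $\ell$ is regular and strongly convex.

Exact sampling of a continuous-time linear plant always gives an invertible $A$. The plant may be unstable. A typical $\ell$ is a positive definite quadratic plus a quadratic penalty on the violation of polytopic state constraints.

**Assumption 2.** For some $q>n+4$, the density of $x_0$ lies between two positive multiples of $\rho(x):=[x]^{-q}$, and $\mathbb E|w_t|^q<\infty$ for all $t$.

In simulation-based tuning the law of $x_0$ is a design choice, and any Student distribution with more than four degrees of freedom qualifies. The noise may be zero.

For strongly convex $V$, define
$$\mathcal TV(x):=\min_{u\in\mathcal U}\ \tfrac12|u|^2+V(Ax+Bu),\tag{3}$$
and let $\pi_V(x)$ be the minimizer. By dynamic programming, the minimum of (2) over all causal controllers is $\mathcal C^\star=\mathbb EJ_0^\star(x_0)$, where
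$$J_T^\star=0,\qquad W_t^\star(y)=\mathbb E\,(\ell+J^\star_{t+1})(y+w_t),\qquad J_t^\star=\mathcal TW_t^\star .$$

### B. Model predictive control

An MPC with horizon $N$ and terminal cost $V_f$ solves
$$\min\ V_f(x_{N|t})+\sum_{k=1}^{N-1}\ell(x_{k|t})+\sum_{k=0}^{N-1}\tfrac12|u_{k|t}|^2\tag{4}$$
subject to $x_{0|t}=x_t$, $x_{k+1|t}=Ax_{k|t}+Bu_{k|t}$, and $u_{k|t}\in\mathcal U$. Its first input is $\pi_V(x_t)$ for the cost-to-go $V=V^{(1)}$, where
$$V^{(N)}=V_f,\qquad V^{(k)}=\ell+\mathcal TV^{(k+1)}.\tag{5}$$

We tune the cost-to-go over a *dictionary* $\phi_1,\dots,\phi_{n_p}$:
$$u_t=\pi_{V_t^p}(x_t),\qquad V_t^p:=\sum_{j=1}^{n_p}p_{t,j}\phi_j,\qquad p\in\mathscr P:=\prod_{t=0}^{T-1}\mathscr P_t .\tag{6}$$
Taking $\phi_1=V^{(1)}$ and $p_t=(1,0,\dots,0)$ recovers (4). Further elements add a cost on the first predicted state, or add prediction branches that share the first input. If the $\phi_j$ are value functions of quadratic programs (QPs) and the weights are nonnegative, the controller solves a single QP. Quadratic monomials give the quadratic lookahead policies used in [4].

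The weights depend on time, as does the optimal controller for (2). Section VI-B returns to a single terminal cost.

**Assumption 3.** The $\phi_j$ are regular, each $\mathscr P_t$ is nonempty, compact, and convex, and $V_t^p,W_t^\star\in\mathcal V$ for all $t$ and $p\in\mathscr P$.

By Lemma 3(b) below, the condition on $W_t^\star$ can always be met by decreasing $\mu$ and increasing $L$.

### C. The tuning problem

Let $\mathcal C(p)$ be the value of (2) under (6), and let $\nabla_t$ denote the gradient in $p_t$. We measure stationarity by
$$\Gamma(p):=\max_t\max_{p'\in\mathscr P}\langle\nabla_t\mathcal C(p),p_t-p_t'\rangle\ge0,$$
and call $p$ *critical* if $\Gamma(p)=0$. The *approximation error* of the parameterization is
$$\varepsilon:=\min_{p\in\mathscr P}\max_t\int\big|B^\top\nabla(V_t^p-W_t^\star)\big|^2\rho\,dy .\tag{7}$$
We denote a minimizer by $p^\circ$. The algorithm uses neither $p^\circ$ nor $W_t^\star$.

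## III. Projections onto polytopes

Let $P$ be the Euclidean projector onto $\mathcal U$. For a face $G$ of $\mathcal U$, including $\mathcal U$ itself, let $\Pi_G$ be the orthogonal projector onto the subspace parallel to $G$. Let $N_G$ be the normal cone of $\mathcal U$ on the relative interior $\operatorname{ri}G$.

The *cells* $\operatorname{ri}G+N_G$ partition $\mathbb R^m$, and their closures $G+N_G$ are full-dimensional polyhedra [17]. We set $\Pi(z):=\Pi_G$ on the cell of $G$. There, $P$ is affine with linear part $\Pi_G$, and
$$\Pi(z)(z-Pz)=0.\tag{8}$$
Outside a finite union of hyperplanes, $\Pi$ is locally constant and is the Jacobian of $P$.

The loss incurred by projecting $\xi$ in place of $\eta$ is
$$\Lambda(\xi,\eta):=\tfrac12|P\xi-\eta|^2-\tfrac12|P\eta-\eta|^2 .$$
Throughout, $e:=\xi-\eta$ and $\xi_s:=\xi-se$.

**Lemma 1.** $\Lambda(\xi,\eta)=\int_0^1(1-s)\,|\Pi(\xi_s)e|^2\,ds$.

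*Proof.* The segment $s\mapsto\xi_s$ meets each cell in an interval. Hence, for all but finitely many $s$, the derivative of $\frac12|P\xi_s-\eta|^2$ is $-\langle P\xi_s-\eta,\Pi(\xi_s)e\rangle$. By (8), we can replace $P\xi_s-\eta$ with $\xi_s-\eta=(1-s)e$. Integration gives the claim. ∎

The next lemma is the central step. From an arbitrary point $v$, it constructs a point $v'$ at which the error along a face bounds the distance from $v$.

**Lemma 2.** Let $\xi,\eta:\mathbb R^m\to\mathbb R^m$ be gradients of $\mu'$-strongly convex $C^1$ functions. Fix $v\in\mathbb R^m$ and $s\in[0,1]$, and set $u=P\xi_s(v)$. There are a point $v'$ and a face $G\ni u$ such that $\xi(v')\in u+N_G$ and
$$\mu'|v-v'|\le\min\{|\Pi_Ge(v')|,\ |e(v)|\}.$$

*Proof.* Write $\xi=\nabla f$, and let $d$ minimize $f(v-d)+\langle u,d\rangle$ over the tangent cone of $\mathcal U$ at $u$. Set $v'=v-d$ and $\nu=\xi(v')-u$. By optimality, $\nu$ is normal to $\mathcal U$ at $u$ and $\langle\nu,d\rangle=0$.

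Let $G$ be the face on which $\langle\nu,\cdot\rangle$ is maximal. Then $u\in G$ and $\nu\in N_G$. For small $\tau>0$, the point $u+\tau d$ lies in $\mathcal U$ and hence in $G$, so $d=\Pi_Gd$.

The vector $\xi_s(v)-u$ is also normal at $u$. Therefore
$$\langle\xi_s(v),d\rangle\le\langle u,d\rangle=\langle\xi(v'),d\rangle.$$
Combining this with the strong monotonicity of $\xi_s$ and $\xi$ gives
$$\mu'|d|^2\le\langle\xi_s(v)-\xi_s(v'),d\rangle\le\langle\xi(v')-\xi_s(v'),d\rangle=s\langle\Pi_Ge(v'),d\rangle,$$
$$\mu'|d|^2\le\langle\xi(v)-\xi(v'),d\rangle\le\langle\xi(v)-\xi_s(v),d\rangle=s\langle e(v),d\rangle .$$
The Cauchy–Schwarz inequality completes the proof. ∎

## IV. Differentiating the MPC policy

Assumption 1 is in force from now on. The constants in this section do not depend on $T$.

### A. The policy as a fixed point

For strongly convex differentiable $V$, define
$$\xi_V(y):=-B^\top\nabla V(y),\qquad Y_V(x):=Ax+B\pi_V(x).$$
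A *fiber* is a set $\{y^\perp-Bv:v\in\mathbb R^m\}$ with $B^\top y^\perp=0$. On a fiber, $\xi_V$ is the gradient of $v\mapsto V(y^\perp-Bv)$. If $V\in\mathcal V$, it is therefore a strongly monotone, bi-Lipschitz bijection of $\mathbb R^m$, with constants independent of $V$ and of the fiber.

**Lemma 3.** Let $V\in\mathcal V$.

(a) $\pi_V=P\circ\xi_V\circ Y_V$. The map $Y_V$ is a bijection, the maps $\pi_V,Y_V,Y_V^{-1}$ are $C$-Lipschitz, and $|Y_V(x)-Ax|\le C$.

(b) $\mathcal TV$ is convex with Lipschitz gradient $A^\top\nabla V\circ Y_V$. It is regular if $V$ is.

(c) Let $V_s$ be strongly convex $C^1$ functions with $V_0=V$. Suppose that, for $y$ outside a closed null set, $\nabla V_s(y)$ is jointly $C^1$ near $(y,0)$. Then, for $x$ outside a closed null set, $\pi_{V_s}(x)$ is jointly $C^1$ near $(x,0)$. At $s=0$,
$$D\pi_V=\Pi\,D\pi_V,\qquad\partial_s\pi_{V_s}=-MB^\top\partial_s\nabla V_s,\tag{9}$$
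where $\Pi=\Pi(\xi_V)$, $M=\Pi(I+\Pi B^\top\nabla^2VB\,\Pi)^{-1}\Pi$, and all functions of $y$ are evaluated at $Y_V(x)$. Moreover, $c\Pi\preceq M\preceq\Pi$.

*Proof.* The optimality condition of (3) is $u=P\xi_V(Ax+Bu)$. The objective is $1$-strongly convex in $u$, and its gradient is Lipschitz in $x$, so $\pi_V$ is Lipschitz. The unique preimage of $y$ under $Y_V$ is $A^{-1}(y-BP\xi_V(y))$. This proves (a).

The preimage of a hyperplane under $\xi_V$ is closed, and it is null on every fiber. Thus $P$ is locally affine at $\xi_V(Y_V(x))$ for $x$ outside a closed null set. With $H=B^\top\nabla^2VB$, the optimality condition has the invertible $u$-Jacobian $I+\Pi H$, and $(I+\Pi H)^{-1}\Pi=M$. The implicit function theorem gives (c).

Finally, $\mathcal TV$ is convex, and $x'\mapsto\frac12|\pi_V(x)|^2+V(Ax'+B\pi_V(x))$ touches it from above at $x$. This gives its gradient, and regularity follows from (c). ∎

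### B. What backpropagation sees

Suppose the MPC uses $V$ while the correct cost-to-go is $W$. With $\xi=\xi_V$ and $\eta=\xi_W$, formula (9) shows that differentiation retains only the *visible error*
$$r:=\Pi(\xi)\,e .$$
This is zero whenever the input is at a vertex of $\mathcal U$, however large the loss $\Lambda(\xi,\eta)$ may be. No pointwise bound of the loss by $r$ is possible, but an integrated bound holds.

**Theorem 1 (Visibility inequality).** There are constants $C_0,C$, depending only on $\mathcal U,B,\mu,L$, with the following property. Let $V,W\in\mathcal V$. Let $\rho_1,\rho_2$ be positive continuous functions such that $\rho_1(y)\le\rho_2(y')$ whenever $|y'-y|\le C_0|e(y)|$. Then
$$\int\Lambda(\xi,\eta)\,\rho_1\,dy\le C\int|r|^2\rho_2\,dy .$$

*Proof.* See Appendix A. ∎

Since $|e(y)|\le C[y]$, we can take $\rho_1=\rho$ and $\rho_2=C\rho$. Hence
$$\int\Lambda(\xi,\eta)\,\rho\,dy\le C\int|r|^2\rho\,dy.\tag{10}$$
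We also need a qualitative version that does not require $\nabla W$ to be Lipschitz.

**Proposition 1.** Let $V\in\mathcal V$, and let $W$ be $C^1$ and strongly convex. If $r=0$ almost everywhere, then $\pi_V=\pi_W$.

*Proof.* On almost every fiber, $r$ vanishes on a dense set. There $\xi$ is a homeomorphism, and each $G+N_G$ is the closure of its interior. By continuity, $\Pi_Ge=0$ wherever $\xi\in G+N_G$. Lemma 2 with $s=1$ then gives $v'=v$, so $P\xi=P\eta$. This identity extends to all fibers by continuity. Thus $\pi_V(x)$ satisfies the optimality condition of (3) for $W$. ∎

## V. Closed-loop optimization

### A. Backpropagation

Fix $p$, and let $Y_t,M_t$ be the objects of Lemma 3 for $V_t^p$. Let $e_t,r_t,\Lambda_t$ be the error, visible error, and loss for the pair $(V_t^p,W_t^\star)$. Let $J_t^p$ be the expected remaining cost under (6), and set
$$W_t^p(y):=\mathbb E\,(\ell+J^p_{t+1})(y+w_t),\qquad\Delta_t:=W_t^p-W_t^\star .$$
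We also write $\Xi:=[x_0]+\sum_t|w_t|$ and $\beta:=\sup_y(\sum_j|\nabla\phi_j(y)|^2)^{1/2}/[y]$.

**Lemma 4.** Let Assumption 3 hold, let $x_0$ have a density, and let $\mathbb E\,\Xi^4<\infty$. For each $p\in\mathscr P$, the cost of a sampled trajectory is almost surely $C^1$ near $p$, with a gradient $g(p)$ satisfying $|g(p)|\le C\beta\Xi^2$. The function $\mathcal C$ is $C^1$ near $\mathscr P$, and $\nabla\mathcal C=\mathbb Eg$. For $p'\in\mathscr P$,
$$\langle\nabla_t\mathcal C(p),p_t-p_t'\rangle=\mathbb E\big\langle B^\top\nabla(V_t^p-W_t^p),\,M_tB^\top\nabla(V_t^p-V_t^{p'})\big\rangle(y_t).\tag{11}$$

*Proof.* The functions $V_t^p$ remain uniformly strongly convex on a neighborhood of $\mathscr P$. By Lemma 3(a), every $x_t$ has a density. The trajectory therefore almost surely avoids the null sets of Lemma 3(c), and the ordinary chain rule applies.

The states are bounded by $C\Xi$, and the policy is $C\beta[x]$-Lipschitz in $p$. Hence the sampled cost is $C\beta\Xi^2$-Lipschitz in $p$. Dominated convergence gives $\nabla\mathcal C=\mathbb Eg$ and its continuity.

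By (9), moving $p_t$ in the direction $p_t-p_t'$ changes $u_t$ at the rate $\dot u=-M_tB^\top\nabla(V_t^p-V_t^{p'})$. After averaging over $w_t,w_{t+1},\dots$, the cost changes at the rate $\langle u_t+B^\top\nabla W_t^p,\dot u\rangle$. Finally, (8) gives $M_tu_t=-M_tB^\top\nabla V_t^p$. ∎

For any positive semidefinite bilinear form,
$$2\langle a+b,a+b'\rangle=|a|^2+|a+b+b'|^2-|b|^2-|b'|^2.$$
We apply this to (11), with the form $M_t$ and $a=B^\top\nabla(V_t^p-W_t^\star)$. It yields
$$\langle\nabla_t\mathcal C(p),p_t-p_t'\rangle\ge\mathbb E\Big(c|r_t|^2-C|\nabla\Delta_t|^2-\tfrac12\big|B^\top\nabla(V_t^{p'}-W_t^\star)\big|^2\Big)(y_t),\tag{12}$$
where the constants do not depend on $T$.

Next, define the one-step regret
$$\mathcal A_t(x):=\tfrac12|\pi_{V_t^p}(x)|^2+W_t^\star(Y_t(x))-J_t^\star(x)\ge0.$$
The definitions give $\Delta_{T-1}=0$ and
$$\Delta_{t-1}(y)=\mathbb E\,(\mathcal A_t+\Delta_t\circ Y_t)(y+w_{t-1}),\qquad\mathcal C(p)-\mathcal C^\star=\sum_t\mathbb E\mathcal A_t(x_t).\tag{13}$$

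**Lemma 5.** Under Assumption 3, $\mathcal A_t\le\Lambda_t\circ Y_t$, and $|\nabla\mathcal A_t|^2\le C(\Lambda_t+|r_t|^2)\circ Y_t$ almost everywhere.

*Proof.* Let $u,y$ be the input and nominal successor of the MPC at $x$. Let $u^\star,y^\star$ be the optimal ones, and put $\eta=-B^\top\nabla W_t^\star(y)$. Convexity gives $W_t^\star(y^\star)\ge W_t^\star(y)-\langle\eta,u^\star-u\rangle$. Hence
$$\mathcal A_t(x)\le\tfrac12|u-\eta|^2-\tfrac12|u^\star-\eta|^2\le\Lambda_t(y).$$
By Lemma 3 and (8),
$$\nabla\mathcal A_t(x)=A^\top\big(\nabla W_t^\star(y)-\nabla W_t^\star(y^\star)\big)+D\pi_{V_t^p}(x)^\top r_t(y).$$
Strong convexity gives $\frac12|u-u^\star|^2\le\mathcal A_t(x)$, which bounds the first term. ∎

### B. Optimality of critical points

The backward recursion in the next proof follows the pattern of [11], [12]. Theorem 1 supplies the single-period estimate that it needs.

**Theorem 2.** Under Assumptions 1–3, there are positive constants $C,\omega_0,\dots,\omega_{T-1}$, independent of the dictionary and of $\mathscr P$, such that for all $p\in\mathscr P$
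$$\mathcal C(p)-\mathcal C^\star\le\sum_t\omega_t\langle\nabla_t\mathcal C(p),p_t-p_t^\circ\rangle+C\varepsilon .\tag{14}$$
In particular, $\mathcal C(p)-\mathcal C^\star\le C(\Gamma(p)+\varepsilon)$. If $\varepsilon=0$, every critical point is optimal among all causal controllers.

*Proof.* Lemma 3(a) gives $c\rho\le\rho\circ Y_t\le C\rho$ and bounds the Jacobian determinant of $Y_t$ above and away from zero in absolute value. Moreover,
$$[w]^{-q}\rho(x)\le\rho(x-w)\le[w]^q\rho(x).$$
By induction, the densities of all $x_t$ and $y_t$ lie between $c\rho$ and $C\rho$.

Set $X_t=\int|r_t|^2\rho$ and $Z_t=\int|\nabla\Delta_t|^2\rho$. Lemma 5 and (10) give
$$\int(\mathcal A_t+|\nabla\mathcal A_t|^2)\,\rho\le CX_t.$$
Differentiate the first identity in (13), apply Jensen's inequality, and change variables. This gives $Z_{t-1}\le C(X_t+Z_t)$. Since $Z_{T-1}=0$,
$$Z_t\le C\sum_{i>t}X_i,\qquad\mathcal C(p)-\mathcal C^\star\le C\sum_tX_t .\tag{15}$$
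Inequality (12) now yields constants $c_1,C_1$ with
$$\langle\nabla_t\mathcal C(p),p_t-p_t^\circ\rangle\ge c_1X_t-C_1\sum_{i>t}X_i-C_1\varepsilon .$$
Let $\kappa=1+2C_1/c_1$, so that $C_1\sum_{t<i}\kappa^t\le c_1\kappa^i/2$. Multiplying by $\kappa^t$ and summing,
$$\sum_t\kappa^t\langle\nabla_t\mathcal C(p),p_t-p_t^\circ\rangle\ge\frac{c_1}2\sum_tX_t-C\varepsilon .$$
Together with (15), this proves (14) with $\omega_t$ proportional to $\kappa^t$. ∎

### C. Optimization algorithm

We use the projected update of [1], with a fresh sample at each iteration.

> **Algorithm 1: Closed-loop tuning with random initial states**
>
> Input: $p^0\in\mathscr P$ and deterministic stepsizes $\alpha_k>0$. For $k=0,1,\dots$:
> 1. Draw $x_0,w_0,\dots,w_{T-1}$, and simulate (1) under (6) with $p=p^k$.
> 2. Backpropagate through the trajectory to obtain $g(p^k)$.
> 3. Let $p^{k+1}$ be the projection of $p^k-\alpha_kg(p^k)$ onto $\mathscr P$.

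Inequality (14) is a weighted form of the weak quasi-convexity of [18]. Because $\mathscr P$ is a product, the weights are needed only in the analysis.

**Theorem 3 (Global convergence).** Let Assumptions 1–3 hold, and let $p^0\in\mathscr P$ be arbitrary.

(a) For every $K\ge1$,
$$\frac{\sum_{k<K}\alpha_k\,\mathbb E[\mathcal C(p^k)-\mathcal C^\star]}{\sum_{k<K}\alpha_k}\le C\varepsilon+C\,\frac{|p^0-p^\circ|^2+\beta^2\sum_{k<K}\alpha_k^2}{\sum_{k<K}\alpha_k}.$$
For $\alpha_k=\operatorname{diam}(\mathscr P)/(\beta\sqrt K)$, the right side is at most $C\varepsilon+C\beta\operatorname{diam}(\mathscr P)/\sqrt K$.

(b) If $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, then almost surely $\limsup_k\mathcal C(p^k)\le\mathcal C^\star+C\varepsilon$.

*Proof.* The projection acts on each block separately and is nonexpansive. By Lemma 4,
$$\mathbb E|p_t^{k+1}-p_t^\circ|^2\le\mathbb E|p_t^k-p_t^\circ|^2-2\alpha_k\mathbb E\langle\nabla_t\mathcal C(p^k),p_t^k-p_t^\circ\rangle+C\beta^2\alpha_k^2 .$$
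Multiply by $\omega_t$, sum over $t$ and $k$, and use (14) to obtain (a).

For (b), interpolate the iterates linearly with time increments $\alpha_k$. The set $\mathscr P$ is compact and convex, and $g$ is an unbiased gradient dominated by a square-integrable variable. By [19, Theorem 3.1 and Section 6], the following holds almost surely. Every sequence of time shifts tending to infinity has a subsequence along which the shifted curves converge locally uniformly to a solution of
$$\dot p\in-\nabla\mathcal C(p)-N_{\mathscr P}(p),$$
where $N_{\mathscr P}$ is the normal cone. Along such a solution, $\frac d{d\tau}\mathcal C(p(\tau))=-|\dot p|^2$ almost everywhere.

Choose iterates along which $\mathcal C$ tends to $\bar c:=\limsup_k\mathcal C(p^k)$, and shift time so that they occur at $\tau=1$. A limit solution satisfies $\mathcal C(p(0))\le\bar c=\mathcal C(p(1))$, so it is constant on $[0,1]$. Thus $\bar c$ is the value at a critical point, and Theorem 2 applies. ∎

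A small expected regret gives a guarantee for each individual initial state.

**Corollary 1.** Under Assumptions 1–3, for every $S>0$ there is $C_S$ such that
$$\sup_{|x|\le S}\big(J_0^p-J_0^\star\big)(x)\le C_S\,(\mathcal C(p)-\mathcal C^\star)^{1/(n+1)}.$$

*Proof.* On the ball of radius $S+1$, the nonnegative function $J_0^p-J_0^\star$ is bounded by some $C'$ and is $C'$-Lipschitz, uniformly in $p$. If it equals $a$ at $x$, it is at least $a/2$ on the ball of radius $a/(2C')$ about $x$. Integrate over this ball. ∎

The approximation error can be made arbitrarily small without leaving the class of QP controllers.

**Proposition 2.** For every $\delta>0$, there is a finite dictionary of QP value functions, depending only on $\delta,n,q,\mu,L,B$, for which $\varepsilon\le\delta$ when each $\mathscr P_t$ is the unit simplex.

*Proof.* Every $V\in\mathcal V$ has a Moreau envelope representation
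$$V(y)=\tfrac\mu2|y|^2+\min_z\big\{f(z)+\tfrac{L-\mu}2|y-z|^2\big\}$$
with $f$ closed and convex. Choose finitely many points $y_i$, including $0$, with minimizers $z_i$. Replace $f$ with the maximum of its affine minorants of slope $(L-\mu)(y_i-z_i)$ at $z_i$. The result is a regular QP value function in $\mathcal V$ whose gradient equals $\nabla V$ at each $y_i$.

Such gradients are therefore dense in $\{\nabla V:V\in\mathcal V\}$ for the norm of $L^2(\rho)$. This set is totally bounded, by the Arzelà–Ascoli theorem and the bound $|\nabla V(y)|\le L[y]$. A sufficiently fine finite net gives the dictionary. ∎

This universal dictionary is large. Theorems 2 and 3 apply equally to small ones.

## VI. Extensions

### A. Bounds that are uniform in the length of the task

The constant in the proof of Theorem 2 grows rapidly with $T$. For stable plants, Gaussian noise removes this growth. Let $W_t^0$ be defined like $W_t^p$, but with all inputs equal to zero.

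**Assumption 4.** $A$ is Schur stable, $w_t\sim\mathcal N(0,\Sigma_w)$ with $\Sigma_w\succ0$, and $x_0\sim\gamma:=\mathcal N(0,\Sigma)$, where $\Sigma=A\Sigma A^\top+\Sigma_w$. Moreover, $|\nabla V_t^p-\nabla W_t^0|\le L$ for all $t$ and $p\in\mathscr P$.

For quadratic $\ell$, the last condition says that $V_t^p$ is a known quadratic plus a Lipschitz function. Appendix B shows that $W_t^\star$ satisfies the same condition and belongs to $\mathcal V$, for suitable $\mu,L$ independent of $T$.

Let $\gamma'$ be the law of $Ax_0$. Define $\varepsilon_\gamma$ by (7), with $d\gamma'$ in place of $\rho\,dy$.

**Theorem 4.** Under Assumptions 1, 3, and 4, for every $\theta\in(0,1)$ there is $C_\theta$, independent of $T$, the dictionary, and $\mathscr P$, such that
$$\frac{\mathcal C(p)-\mathcal C^\star}T\le C_\theta\big(\Gamma(p)+\varepsilon_\gamma\big)^\theta\qquad\text{for all }p\in\mathscr P .$$
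With the stepsizes of Theorem 3(b), almost surely $\limsup_k(\mathcal C(p^k)-\mathcal C^\star)/T\le C_\theta\varepsilon_\gamma^\theta$.

*Proof.* See Appendix B. ∎

The proof shows that errors at later times affect earlier gradients only at a higher order. A higher-order coupling of this kind is a hypothesis in [12]. Here we derive it from Gaussian hypercontractivity.

### B. A single terminal cost and an infinite task

We now consider the classical controller (4), with any $N\ge1$ and the same terminal cost at all times. Let $w_t=0$, let $\ell(x)=\frac12x^\top Qx$ with $Q\succ0$, and let $0\in\operatorname{int}\mathcal U$. Suppose $x_0$ has a positive density and finite moments of all orders. Let $\mathcal C_\infty(V_f)$ be the value of (2) for $T=\infty$.

Call $V_f$ *admissible* if it is regular, strongly convex, minimized at the origin, and $C^2$ near the origin, and if the closed loop is globally exponentially stable. Admissible costs exist exactly when $A$ is Schur stable. Necessity follows from the boundedness of the inputs. For sufficiency, the standard choice is $\frac12x^\top P_0x$ with $P_0=Q+A^\top P_0A$.

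**Theorem 5.** Let $V_f$ be admissible. For every $\psi\in C_c^\infty(\mathbb R^n\setminus\{0\})$, the cost $V_f+s\psi$ is admissible for small $|s|$, and
$$\tfrac d{ds}\mathcal C_\infty(V_f+s\psi)\big|_{s=0}$$
exists. If this derivative is zero for all such $\psi$, then the MPC attains the optimal constrained infinite-horizon cost from every initial state.

*Proof.* See Appendix C. ∎

Thus any suboptimal admissible MPC can be improved to first order by changing only its terminal cost, whatever its horizon. Theorem 5 describes the landscape over all such perturbations. It does not assert convergence of an iteration over a fixed finite family.

## VII. Examples

The following examples, which can be checked by hand, show the role of three features of our setting. In each, $\mathcal U=[-1,1]$ and $w_t=0$.

### A. A single initial state

Let $n=T=1$, $A=B=1$, $\ell(x)=x^2/2$, and $V^p(y)=py^2/2$ with $p\in[1,9]$. The policy is $P(-px/(1+p))$. The value $p=1$ is optimal, so $\varepsilon=0$.

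Suppose $x_0$ is fixed in $[3/2,7/4]$, or has any distribution on this interval. Every $p>2$ then gives $u=-1$, whereas the optimal input is $-x_0/2$. All these parameters are suboptimal local minimizers with zero gradient. Under Assumption 2, none of them is critical.

### B. Exact penalties on the state

For the same plant, soften the constraint $x\le1$ with $\ell(x)=x^2/2+4\max\{x-1,0\}$. Let $V^p(y)=\ell(y)-py$ with $p\in[0,3]$, so that $p=0$ is optimal.

For $p>2$, the slope of $V^p$ is below $-1$ on $y<1$ and above $1$ on $y>1$. The policy is then $P(1-x)$ at every state, independently of $p$. These parameters are suboptimal local minimizers even under Assumption 2. If the penalty is squared, Theorem 2 applies and the trap disappears.

### C. A small family of terminal costs

Let $T=N=2$, $A=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, $B=(0,1)^\top$, and $\ell(x)=|x|^2/2$. Use the optimal input at $t=1$. At $t=0$, use (4) with
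$$V_f(x)=\ell(x)+\tfrac p2x^\top\left[\begin{smallmatrix}1&-1\\-1&2\end{smallmatrix}\right]x,\qquad p\in[0,9].$$
The value $p=0$ is optimal from every state. From $x_0=(0,1)$, the constraints are inactive, $u_0=p/(p^2+8p+6)$, and the regret is $\frac32u_0^2$. This regret is positive on $[3,9]$ and smaller at $9$ than at $3$.

Both properties persist for a Student distribution sufficiently concentrated at $(0,1)$. There is then a suboptimal local minimizer in $(3,9]$. Hence Theorem 2 fails if a convex family of cost-to-go functions is replaced with an arbitrary convex family of terminal costs.

## VIII. Conclusion

For linear systems with polytopic input constraints, an error that saturation hides at one state produces a visible error at others. This property turns the critical-point guarantee of BP-MPC into a global one. With randomized initial states and a convex family of cost-to-go functions at each time-step, backpropagation reaches the performance of the best causal controller, up to a constant times the approximation error. The same property excludes suboptimal critical terminal costs in the classical infinite-horizon scheme.

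Nonlinear dynamics remain open, as does a globally convergent finite-dimensional iteration for a single time-invariant terminal cost.

## Appendix

### A. Proof of Theorem 1

Fix a fiber with coordinate $v\in\mathbb R^m$, fix $s\in[0,1]$, and set $b:=|\Pi(\xi_s)e|$. By Lemma 1 and Fubini's theorem, it suffices to prove
$$\int b^2\rho_1\,dv\le C\int|r|^2\rho_2\,dv,\tag{16}$$
with $C$ independent of $s$ and of the fiber. The maps $\xi$ and $\xi_s$ are uniformly bi-Lipschitz, and $e$ is uniformly Lipschitz. Put $h(\sigma):=\sigma^{m-1}\min\{\sigma,1\}$.

*Step 1: A ball of radius $\sigma$ meets $\{b>0\}$ in volume at most $Ch(\sigma)$.*

If $b(v)>0$, then $z=\xi_s(v)$ lies in the cell of a face that contains an edge. For the unit direction $a$ of that edge,
$$|\langle z,a\rangle|=|\langle Pz,a\rangle|\le\max_{u\in\mathcal U}|u|.$$
Thus $\xi_s$ maps $\{b>0\}$ into a fixed finite union of slabs of bounded width. The claim follows because $\xi_s$ is bi-Lipschitz.

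*Step 2: If $b(v)>0$, there is $\sigma$ with $b(v)\le\sigma\le C|e(v)|$ such that $|r|\ge c_2\sigma$ on a set of volume at least $c\,h(\sigma)$ within distance $C_2\sigma$ of $v$.*

Take $u,v',G$ from Lemma 2, and set $\sigma:=b(v)+|v-v'|$. The lemma gives $\sigma\le C|e(v)|$. The face $G$ contains the smallest face containing $u$. Hence
$$b(v)\le|\Pi_Ge(v)|\le|\Pi_Ge(v')|+C|v-v'|.$$
Using Lemma 2 again, we obtain $|\Pi_Ge(v')|\ge c_3\sigma$.

Write $z'=\xi(v')=u+\nu$ with $\nu\in N_G$. The map $\tilde e=e\circ\xi^{-1}$ is $C$-Lipschitz.

Suppose first that $\sigma$ exceeds a large constant $\sigma_0\ge\max\{1,\operatorname{diam}\mathcal U\}$. The edge directions of $G$ span its parallel subspace, and $\mathcal U$ has finitely many faces. Some edge $E\subset G$ therefore satisfies $|\Pi_E\tilde e(z')|\ge c_4\sigma$.

Replace $G$ with $E$, replace $u$ with a point of $E$, and redefine $z'=u+\nu$. We still have $\nu\in N_G$, because the normal cone has only grown. The point $z'$ moves by at most $\operatorname{diam}\mathcal U$, so $|\Pi_G\tilde e(z')|\ge c_4\sigma/2$ if $\sigma_0$ is large enough. If $\sigma\le\sigma_0$, we make no replacement.

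In both cases, Lipschitz continuity gives constants $c_2,c_5$ such that $|\Pi(z)\tilde e(z)|\ge c_2\sigma$ on
$$\{u''+\nu+\nu'':\ u''\in\operatorname{ri}G,\ |u''-u|\le c_5\sigma,\ \nu''\in N_G,\ |\nu''|\le c_5\sigma\}.$$
This set is an orthogonal product inside the cell of $G$. Let $k=\dim G$. Shrinking $G$ toward $u$ shows that its first factor has $k$-volume at least $c\min\{\sigma,1\}^k$. Its second factor has $(m-k)$-volume at least $c\sigma^{m-k}$. Since $k=1$ or $\sigma\le\sigma_0$, the product has volume at least $c\,h(\sigma)$. Its preimage under $\xi$ is the required set.

*Step 3: Covering.*

Fix $\tau>0$, and let $\Omega$ be a bounded measurable subset of $\{b^2\rho_1>\tau\}$. To each $v\in\Omega$, attach the ball of radius $C_2\sigma(v)$ about $v$. These radii are bounded.

Choose $C_0$ so that $\|B\|C_2\sigma(v)\le C_0|e(v)|$. Then $\rho_2\ge\rho_1(v)$ throughout the ball. By Step 2, the ball contains a set of volume at least $c\,h(\sigma(v))$ on which $|r|^2\rho_2>c_2^2\tau$.

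The Vitali covering lemma selects countably many disjoint balls, with parameters $\sigma_i$, whose fivefold enlargements cover $\Omega$. By Step 1,
$$\operatorname{vol}\Omega\le C\sum_ih(\sigma_i)\le C\operatorname{vol}\{|r|^2\rho_2>c_2^2\tau\}.$$
Let $\Omega$ increase to $\{b^2\rho_1>\tau\}$ and integrate over $\tau$. This proves (16). ∎

### B. Proof of Theorem 4

All constants in this proof are independent of $T$. We set $X_t:=\mathbb E|r_t(y_t)|^2$.

*Step 1: The errors are bounded.*

By Lemma 3(b), $\nabla W_t^\star(y)$ is the expectation of
$$\sum_{k=0}^{T-1-t}(A^\top)^k\nabla\ell(x_{t+1+k})$$
along the optimal closed loop from $y_t=y$. The same formula with zero inputs gives $\nabla W_t^0$. Since $A$ is stable and $\mathcal U$ is bounded, the two trajectories differ by at most $C$ under the same noise. Hence $|\nabla W_t^\star-\nabla W_t^0|\le C$. By Assumption 4 and Lemmas 1 and 5, the functions $e_t,r_t,\Lambda_t,\mathcal A_t$ are bounded by $C$.

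The formula also bounds $|\nabla W_t^\star(0)|$. Let $L_\ell$ be the Lipschitz constant of $\nabla\ell$, and let $S=L_\ell I+A^\top SA$. Backward induction shows that $W_t^\star(y)-\frac12y^\top Sy$ is concave, while $W_t^\star$ inherits the strong convexity of $\ell$. Thus the requirement $W_t^\star\in\mathcal V$ introduces no dependence on $T$.

*Step 2: Changes of measure.*

Write $a\lessapprox b$ if $a\le C_\theta b^\theta$ for every $\theta\in(0,1)$. This relation is transitive. Write $a\approx b$ if it holds in both directions. If $0\le f\le C$, and $Z>0$ has moments of all real orders bounded by constants, Hölder's inequality gives $\mathbb E[fZ]\approx\mathbb Ef$.

Let $\bar x_i$ be the state under zero inputs and the same noise. For $i\ge1$, the difference $b_i=x_i-\bar x_i$ is bounded and is determined before $w_{i-1}$. Shifting $w_{i-1}$ gives
$$\mathbb Ef(x_i)=\mathbb E[f(\bar x_i)Z],\qquad Z=\exp\big(b_i^\top\Sigma_w^{-1}w_{i-1}-\tfrac12b_i^\top\Sigma_w^{-1}b_i\big).$$
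The variable $Z$ has the required moments. The same argument applies to trajectories started from $y_t=y$ with $t<i$, uniformly in $y$.

By Lemma 3(a), the image of $\gamma$ under $Y_i$ has a density with respect to $\gamma'$ between $e^{-C[y]}$ and $e^{C[y]}$. Consequently, for $0\le f\le C$,
$$\mathbb Ef(x_i)\approx\int f\,d\gamma,\qquad\mathbb Ef(y_i)\approx\int f\circ Y_i\,d\gamma\approx\int f\,d\gamma'.\tag{17}$$
Since $e_i$ is bounded, Theorem 1 applies with $\rho_1$ the density of $\gamma'$ and $\rho_2=e^{C[y]}\rho_1$. With Lemma 5, this gives
$$\int\mathcal A_i\,d\gamma\lessapprox\int\Lambda_i\,d\gamma'\le C\int|r_i|^2e^{C[y]}d\gamma'\lessapprox X_i.\tag{18}$$

*Step 3: Later errors enter at a higher order.*

By (13) and Gaussian integration by parts,
$$\nabla\Delta_t=\sum_{i>t}h_{ti},\qquad h_{ti}(y):=\mathbb E\big[\Sigma_w^{-1}w_t\,\mathcal A_i(x_i)\mid y_t=y\big].$$
Each $h_{ti}$ is bounded. Hölder's inequality and Step 2 give $|h_{ti}(y)|\lessapprox\bar h(y)$, where $\bar h(y)$ is the expectation of $\mathcal A_i(\bar x_i)$ from $y_t=y$ under zero inputs.

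Nelson's theorem [20] states that, for jointly Gaussian $(y,x)$ with canonical correlations at most $\varrho$,
$$\|\mathbb E[f(x)\mid y]\|_2\le\|f(x)\|_{1+\varrho^2}.$$
Apply it to $y\sim\gamma'$, $x=y+w_t\sim\gamma$, and $f(x)=\mathbb E[\mathcal A_i(\bar x_i)\mid\bar x_{t+1}=x]$. Here $\varrho<1$ because $\Sigma_w\succ0$. Also, $0\le f\le C$, and $\int f\,d\gamma=\int\mathcal A_i\,d\gamma$ by stationarity. Therefore
$$\int\bar h^2\,d\gamma'\le C\Big(\int\mathcal A_i\,d\gamma\Big)^{2/(1+\varrho^2)}.$$
The exponent exceeds one. By (17) and (18), there is $\kappa_1>0$ with
$$\mathbb E|h_{ti}(y_t)|^2\le CX_i^{1+\kappa_1}.\tag{19}$$

To sum over $i$, we use Harris' theorem in the form of [21]. Suppose a Markov kernel satisfies a geometric drift condition for a function $\mathcal L\ge0$, and a minorization condition on a sufficiently large sublevel set of $\mathcal L$. Then, for some $a>0$, it contracts the seminorm
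$$\sup_{x,x'}\frac{|f(x)-f(x')|}{2+a\mathcal L(x)+a\mathcal L(x')}$$
by a factor $\lambda<1$. Both $a$ and $\lambda$ depend only on the constants in the two conditions.

The kernels $x\mapsto\mathcal N(Y_j(x),\Sigma_w)$ satisfy these conditions uniformly, with $\mathcal L$ a norm in which $A$ is a contraction. Hence $f(x)=\mathbb E[\mathcal A_i(x_i)\mid x_{t+1}=x]$ obeys
$$|f(x)-f(x')|\le C\lambda^{i-t}([x]+[x']).$$
Since $h_{ti}(y)=\mathbb E[\Sigma_w^{-1}w_t(f(y+w_t)-f(y))]$, we get $\mathbb E|h_{ti}(y_t)|^2\le C\lambda^{2(i-t)}$.

Take a geometric mean of this bound and (19), with a sufficiently small weight on this bound. Minkowski's inequality then gives $\kappa>0$ such that
$$\mathbb E|\nabla\Delta_t(y_t)|^2\le C\max_{i>t}X_i^{1+\kappa},\tag{20}$$
where an empty maximum is zero.

*Step 4: Backward induction.*

Let $\delta=\Gamma(p)+\varepsilon_\gamma$. Since $\mathcal A_t\le C$, it suffices to treat $\delta$ below any fixed positive threshold. Fix $\theta'\in(\theta,1)$. For $\delta\le1$, inequalities (12), (17), and (20) give
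$$X_t\le C_1\delta^{\theta'}+C_1\max_{i>t}X_i^{1+\kappa}.$$
If $C_1(2C_1\delta^{\theta'})^\kappa\le\frac12$, induction from $t=T-1$ yields $X_t\le2C_1\delta^{\theta'}$ for all $t$. By (17) and (18), $\mathbb E\mathcal A_t(x_t)\le C_\theta\delta^\theta$. Summing in (13) proves the inequality. The statement about the iterates follows as in Theorem 3(b). ∎

### C. Proof of Theorem 5

Constants in this proof may depend on $V_f$ and $\psi$. By Lemma 3, every $V^{(k)}$ in (5) is regular, strongly convex, minimized at the origin, and $C^2$ near it. We adjust $\mu,L$ so that these functions lie in $\mathcal V$.

Write $V=V^{(1)}$, $\pi=\pi_V$, and $F=Y_V$. The map
$$\Phi:=Y_{V^{(N)}}\circ\dots\circ Y_{V^{(2)}}$$
sends the first predicted state to the terminal one, and is the identity if $N=1$. It is a bi-Lipschitz bijection fixing the origin. Let $J(x)$ be the closed-loop cost from $x$, and put $W=\ell+J$. Unlike $W_t^\star$, the function $W$ is not known to be convex. We derive its convexity from criticality.

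*Step 1: Growth bounds.*

By admissibility, $|F^t(x)|\le C\lambda^t|x|$ for some $\lambda<1$. The map $F$ is $C^1$ near the origin, and $DF(0)$ is Schur stable. In a suitable norm, $F$ is therefore a contraction on every small ball $\mathcal B$ about the origin.

A trajectory from $x$ enters $\mathcal B$ within $C(1+\log[x])$ steps. The local Lipschitz constant of $F^t$ at $x$ is thus at most $C[x]^a\lambda_1^t$, for some $a>0$ and $\lambda_1<1$. Summing the stage costs shows that $W$ is locally Lipschitz, with $W(0)=0$ and $|\nabla W(y)|\le C|y|[y]^a$ almost everywhere.

Let $\mathfrak m$ be the sum of the laws of $x_1,x_2,\dots$. This measure has a positive density, and $\int|y|^2[y]^j\,d\mathfrak m<\infty$ for all $j$.

*Step 2: The derivative.*

Let a subscript $s$ refer to the terminal cost $V_f+s\psi$, which is strongly convex for small $|s|$. A plan that ends outside $\operatorname{supp}\psi$ still satisfies the optimality conditions. Hence $F_s=F$ outside the compact set $\mathcal K=(\Phi\circ F)^{-1}(\operatorname{supp}\psi)$, which excludes the origin. Strong convexity also gives $|\pi_s-\pi|\le C|s|$.

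Choose $\mathcal B$ disjoint from $\mathcal K$, and choose $\tau$ with $F^\tau(\mathcal K)\subset\frac12\mathcal B$. For small $|s|$, we have $F_s^\tau(\mathcal K)\subset\mathcal B$. Along any trajectory, the two feedback laws therefore differ only within $\tau$ consecutive steps. This proves admissibility and the uniform bound $|J_s-J|\le C|s|$.

Apply Lemma 3(b) and (c) along (5). For $y$ outside a closed null set, $\nabla V_s(y)$ is then jointly $C^1$ near $(y,0)$. The envelope theorem gives $\partial_sV_s|_{s=0}=\psi\circ\Phi$. The chain-rule computation of Lemma 4 and dominated convergence now yield
$$\tfrac d{ds}\mathcal C_\infty(V_f+s\psi)\big|_{s=0}=\int\big\langle B^\top\nabla h,\,MB^\top\nabla(\psi\circ\Phi)\big\rangle\,d\mathfrak m,\tag{21}$$
where $h:=V-V(0)-W$.

*Step 3: The visible error vanishes.*

Suppose (21) is zero for all smooth $\psi$. By mollification, it is zero for all Lipschitz $\psi$ with compact support in $\mathbb R^n\setminus\{0\}$.

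Choose cutoffs $0\le\chi_j\le1$ with such support, equal to one on $1/j\le|y|\le j$, and satisfying $|\nabla\chi_j(y)|\le C/|y|$. Take $\psi=(\chi_jh)\circ\Phi^{-1}$. Step 1 gives $|\nabla(\chi_jh)(y)|\le C|y|[y]^a$. By dominated convergence,
$$\int\langle B^\top\nabla h,MB^\top\nabla h\rangle\,d\mathfrak m=0.$$
Since $M\succeq c\Pi$, the visible error of $(V,W)$ is zero almost everywhere. By (8), this means
$$\Pi\big(\xi_V(F(x))\big)\big(\pi(x)+B^\top\nabla W(F(x))\big)=0\quad\text{for almost every }x.\tag{22}$$

*Step 4: $W$ is strongly convex.*

Differentiate $W=\ell+\frac12|\pi|^2+W\circ F$. By (9) and (22), the terms containing $D\pi$ cancel, leaving
$$\nabla W(x)=Qx+A^\top\nabla W(F(x))\tag{23}$$
almost everywhere. The maps $F$ and $F^{-1}$ preserve null sets and $A$ is Schur stable, so iteration gives
$$\nabla W=\sum_{t\ge0}(A^\top)^tQF^t.$$
By Step 1, this series is locally Lipschitz. Hence $W$ is $C^1$, and its Hessian $S$ exists almost everywhere and is locally bounded.

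Write $K=D\pi(x)$ and $S^+=S(F(x))$. Differentiating (23) gives
$$S=Q+A^\top S^+(A+BK).$$
The projector in (22) is locally constant outside a closed null set. Differentiating (22) and multiplying by $K^\top=K^\top\Pi$ gives
$$0=K^\top K+K^\top B^\top S^+(A+BK).$$
Adding the two identities,
$$S=Q+K^\top K+DF^\top S^+DF.$$
Thus $S(x)\succeq Q+D(F^t)(x)^\top S(F^t(x))\,D(F^t)(x)$ for all $t\ge1$ and almost every $x$. The last term tends to zero by Step 1. Hence $S\succeq Q$, and $W$ is strongly convex.

*Step 5: Optimality.*

Proposition 1 now gives $\pi=\pi_W$, so $J=\mathcal T(\ell+J)$. For every input sequence in $\mathcal U$ and every $\tau$, it follows that
$$J(x_0)\le\sum_{t<\tau}\Big(\tfrac12|u_t|^2+\ell(x_{t+1})\Big)+J(x_\tau).$$
If the sequence has finite cost, then $x_\tau\to0$ and $J(x_\tau)\to0$. Therefore $J(x_0)$ is the optimal cost. ∎
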